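**Research Article**

Claude

*Autonomous unpublished manuscript*

# Minimax Learning Bounds for Independent Sequences of Time-Dependent Samples

We study learning from $M$ independent and identically distributed sequences of $N$ time-dependent samples (TDS). The losses take values in $[0,1]$ and form a countable class of pseudo-dimension at most $d$. The only assumption on the dependence is that the average of each fixed loss along one sequence has variance at most $1/n$. For $M\ge d$, $3\le n\le N$ and $N\ge100$, we prove that the minimax excess risk at confidence $9/10$, in the worst case over such classes, equals

$$n^{-\frac{M-d}{2M-d}}\,\min\Big\{1,\sqrt{\tfrac{d\ln n}{M}}\Big\}$$

up to absolute constants. We also determine the rate under higher-moment and sub-Gaussian assumptions, for all failure probabilities between $10^{-M}$ and $1/10$. For fixed $M>d$, minimizing the largest of the $M$ empirical risks attains the optimal order in $n$, whereas the worst-case error of empirical risk minimization (ERM) does not tend to zero. Learning can also be polynomially faster than estimating all the risks: for threshold classifiers and three sequences, under the variance assumption, the two rates are $n^{-2/5}$ and $n^{-1/3}$.

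## 1. Introduction

Let $\mathcal X$ be an input space, $\mathcal Y$ an output space, and $\mathcal Z:=\mathcal X\times\mathcal Y$. With $M\ge d$ independent and identically distributed (i.i.d.) samples from $\mathcal Z$, the minimax excess risk of a class of VC dimension $d$ is of order $\sqrt{d/M}$. Many data sets consist instead of $M$ independent sequences, each containing $N$ samples that depend on one another.

Yao, Zhang, and Wu [1] ask how generalization is then governed by the number of sequences, their length, their dependence, and the complexity of the class. They combine a deviation inequality for each fixed function with symmetrization. Their bound at accuracy $\xi$ requires $M\ge8/\xi^2$ for losses in $[0,1]$. It therefore gives no accuracy better than $M^{-1/2}$, however long the sequences are.

Much of the related work concerns a single sequence. Zhang and Tao [2, 3] consider Lévy processes and continuous-time Markov chains. Yu [4] obtains rates under $\beta$-mixing, and Chen, Liang, and Wang [5] obtain sharp rates under Dobrushin's condition. Adams and Nobel [6] need only stationarity and ergodicity, but give no rate. For many sequences, Tu, Frostig, and Soltanolkotabi [7] show, under a small-ball condition, that linear least squares can use all $MN$ samples once $M$ exceeds a multiple of the dimension. Shekhtman et al. [8] treat parametric maximum likelihood.

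For general classes, one may regard a whole sequence as one observation. Suppose that each sequence average has variance at most $1/n$. The bound of Giné and Guillou [9] then gives $\sqrt{d\ln n/(Mn)}+d\ln n/M$, which does not vanish for fixed $M$. Median-of-means methods [10, 11] give bounds in terms of Rademacher averages. Depersin [12] replaces these by the VC dimension of the thresholded averages, which can grow with $N$, and needs at least that many blocks. None of these results identifies the minimax rate for all $M$ and $n$.

In this paper, we determine that rate up to absolute constants (Theorem 1). We do so for every moment condition in a family that ranges from bounded variance to sub-Gaussian tails. In the variance case, the exponent of $1/n$ is $0$ for $M\le d$, equals $1/(d+2)$ for $M=d+1$ and $1/3$ for $M=2d$, and tends to $1/2$ as $M$ grows. The optimal rate cannot in general be reached by ERM, or through a two-sided uniform bound for any estimator of the risks.

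Several ideas are borrowed. Minimizing the worst empirical risk over groups of data is a known rule [13], and Dwork, Hu, and Shao [14] analyze it for randomly drawn domains with the aim of doing well on most domains. Our large ghost sample follows Komlós, Pach, and Woeginger [15], and the number $d+1$ has a combinatorial precedent in Matoušek's fractional Helly theorem [16]. We use the one-inclusion predictor [17] to choose representatives of functions, in the spirit of [18]. The main lower bound applies the second-moment method to list recovery of a random linear code.

Section 2 sets up the problem and states the main theorem. Section 3 presents the upper and lower bounds, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Problem Setup

This section introduces the risks and our two conditions, and then gives the minimax rate. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

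### 2.1. Risks and Conditions

Let $\mathcal T=[T_1,T_2]$ and $\mathcal W:=\mathcal Z\times\mathcal T$. A sequence of TDS is a random element $\mathbf S=\{(\mathbf z_{t_i},t_i)\}_{i=1}^N$ of $\mathcal W^N$. We observe i.i.d. copies $\mathbf S^{[1]},\dots,\mathbf S^{[M]}$. Let $\mu_m$ be the empirical measure of the $m$th sequence, and let $P:=\mathbb E\mu_1$.

The loss class $\mathcal F$ is a countable set of measurable functions $f:\mathcal W\to[0,1]$, typically of the form $f(\mathbf z,t)=\ell(g(\mathbf x,t),\mathbf y)$. The empirical risk on the $m$th sequence and the expected risk are

$$\mu_mf=\frac1N\sum_{i=1}^Nf\big(\mathbf z^{[m]}_{t_i},t_i\big),\qquad Pf=\mathbb E\,\mu_1f.\tag{1}$$

A learner is a possibly randomized rule that selects $\hat f\in\mathcal F$ from the data. Its excess risk is $P\hat f-\inf_{f\in\mathcal F}Pf$. The ERM principle minimizes $M^{-1}\sum_m\mu_mf$.

Let $d\ge1$ be an integer and $n\ge3$ a real number. Let $\Psi:[0,\infty)\to[0,\infty)$ be continuous, with $\Psi(x)=x^2$ on $[0,1]$ and with $\Psi(x)/x^2$ nondecreasing. We impose two conditions.

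**(C1)** For every $k\ge d$, the subgraphs $\{(w,u):u<f(w)\}$, $f\in\mathcal F$, cut out at most $(2ek/d)^d$ subsets from any $k$ points of $\mathcal W\times(0,1)$.

**(C2)** For every $f\in\mathcal F$,

$$\mathbb E\,\Psi\big(\sqrt n\,|\mu_1f-Pf|\big)\le1.\tag{2}$$

By Sauer's lemma, (C1) holds for every class of pseudo-dimension at most $d$, and for the union of two such classes. In particular, it holds for the 0–1 loss of classifiers of VC dimension at most $d$.

Condition (C2) implies $\operatorname{Var}(\mu_1f)\le1/n$, and the two are equivalent when $\Psi(x)=x^2$. Thus $n$ is the effective length of a sequence for a single fixed function.

### 2.2. Relationship with Some Time-Dependent Problems

*2.2.1. Summable Covariances.* Suppose that, for every $f$ and $i$,

$$\sum_{j=1}^N\big|\operatorname{Cov}\big(f(\mathbf z_{t_i},t_i),f(\mathbf z_{t_j},t_j)\big)\big|\le\kappa.\tag{3}$$

Then (2) holds with $\Psi(x)=x^2$ and $n=N/\kappa$. Stationarity is not needed.

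*2.2.2. Bounded Martingale Differences.* The analysis in [1] uses the Doob martingale differences of $N\mu_1f$. If these are bounded by $U$, Azuma's inequality gives

$$\Pr\{|\mu_1f-Pf|>\xi\}\le2e^{-N\xi^2/(2U^2)}.$$

Integrating this bound yields (2) with $n=N/(8U^2)$ and $\Psi(x)=e^{x^2-1}$ for $x\ge1$.

*2.2.3. Observation Times.* The times may be fixed, or drawn afresh for each sequence. If they are independent of the process and the average of their laws is uniform on $\mathcal T$, then $Pf$ is the time-integrated risk of [1]. For fixed times, the two risks differ by a deterministic discretization error, and our results concern the statistical part of the problem, called $\Phi_4$ in [1].

### 2.3. Minimax Generalization Performance

Fix a failure probability $\delta$. Let $\mathcal R(\mathcal F)$ be the infimum of those $\xi$ for which some learner has excess risk at most $\xi$, with probability at least $1-\delta$, under every law of $\mathbf S$ satisfying (C2).

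Let $x_*\in[1,\sqrt n]$ be the unique solution of

$$\Psi(x)^{(M-d)_+}\,x^d=n^{d/2},\tag{4}$$

and define

$$H:=d\ln n+\ln\frac1\delta,\qquad \rho:=\frac{x_*}{\sqrt n}\,\min\Big\{1,\sqrt{\frac HM}\Big\}.\tag{5}$$

**Theorem 1.** *Let $M,d\ge1$, $N\ge100$, $3\le n\le N$, and $10^{-M}\le\delta\le1/10$. For every $\Psi$ as above,*

$$c\rho\le\sup_{\mathcal F}\mathcal R(\mathcal F)\le C\rho,\tag{6}$$

*where the supremum is over all classes satisfying (C1). The same holds with the supremum restricted to classes of pseudo-dimension at most $d$.*

For $M\le d$ we have $\rho=1$. For $M>d$ and $\delta=1/10$, solving (4) gives the following rates, in which $\varphi:=\min\{1,\sqrt{d\ln n/M}\}$.

| Assumption | $\Psi(x)$ for $x\ge1$ | Minimax rate |
|---|---|---|
| Variance | $x^2$ | $n^{-\frac{M-d}{2M-d}}\,\varphi$ |
| Moment of order $\gamma\ge2$ | $x^\gamma$ | $n^{-\frac{\gamma(M-d)}{2\gamma(M-d)+2d}}\,\varphi$ |
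| Sub-Gaussian, with $d\le\sqrt n$ | $e^{x^2-1}$ | $\sqrt{\dfrac{d\ln n}{(M-d)\,n}}$ |

Since $\Psi(x)\ge x^2$, equation (4) also gives

$$x_*\le n^{d/(2M)}\qquad(M\ge d).\tag{7}$$

Hence $\rho\asymp\sqrt{H/(Mn)}$ for every $\Psi$ once $M\ge d\ln n$. The factor $\ln n$ in $H$ remains necessary however large $M$ is.

## 3. Analysis of Relevant Quantities

We first give a symmetrization inequality whose constants do not involve the length of the sequences. It leads to a generalization bound and an optimal learner. Theorem 1 then follows from Theorems 4 and 5.

### 3.1. Symmetrization Inequality

A function chosen after seeing the data may look much too good on some of the sequences. The next lemma bounds the probability that it does so on $m$ given sequences at once. Put $A:=2^{14}$.

**Lemma 2.** *Assume (C1), and let $\xi,p\in(0,1]$ satisfy $\Pr\{\mu_1f<Pf-\xi\}\le p$ for every $f\in\mathcal F$. Then, for every $m\ge1$,*

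$$\Pr\big\{\exists f\in\mathcal F:\ \mu_jf<Pf-3\xi\ \text{ for all } j\le m\big\}\le A^m\,\xi^{-d}\,p^{\,m-d}.\tag{8}$$

*The same statement holds for upward deviations.*

Up to the factor $A^m$, this is the union bound for a class with $(\xi p)^{-d}$ members. The exact powers of both $\xi$ and $p$ are needed for Theorem 1.

### 3.2. Upper Bound of the Excess Risk

For $0\le r<M$, let $Q_rf$ be the $(r+1)$th largest of $\mu_1f,\dots,\mu_Mf$. Set

$$\lambda:=1600A,\qquad \xi:=\frac{\lambda x_*}{\sqrt n},\qquad p:=\frac1{\lambda^2\Psi(x_*)},\tag{9}$$

and let $r$ be the largest integer with $p^r\ge40^{-M}$. Since $p<1/40$, we have $0\le r<M$.

**Theorem 3.** *Assume (C1), (C2), and $M\ge d$. With probability at least $1-20^{-M}$,*

$$Pf\le Q_rf+3\xi\qquad\text{for all } f\in\mathcal F.\tag{10}$$

*Any learner that minimizes $Q_rf$ to within $\xi/2$ has excess risk at most $5\xi$ with probability at least $1-10^{-M}$.*

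When there are many sequences, we merge them before applying this rule.

**Theorem 4.** *Assume (C1), (C2), and $10^{-M}\le\delta\le1/10$, and put $K:=\lceil H\rceil$. The following learner has excess risk at most $C\rho$ with probability at least $1-\delta$.*

(i) *If $M\le d$, output any member of $\mathcal F$.*

(ii) *If $d<M\le K$, use the learner of Theorem 3.*

(iii) *If $K<M\le nK$, form $K$ longer sequences, each by concatenating $b:=\lfloor M/K\rfloor$ of the given ones. Apply Theorem 3 to them, with $\Psi(x)=x^2$ and effective length $nb$.*

(iv) *If $M>nK$, use ERM, minimizing to within $\rho$.*

For fixed $M\ge d$, no tuning is needed. Appendix B also shows that, when $n\le N$, a learner minimizing $\max_m\mu_mf$ to within $N^{-1/2}$ has excess risk at most $C\sqrt{M/\delta}\;x_*/\sqrt n$ with probability at least $1-\delta$. This rule does not use $d$, $n$, or $\Psi$.

### 3.3. Lower Bound of the Excess Risk

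The matching lower bound already holds for binary classification with the 0–1 loss.

**Theorem 5.** *Under the assumptions of Theorem 1, there is a class of classifiers such that every learner has excess risk at least $\rho/2500$, with probability greater than $\delta$, under some law that satisfies (C2) and makes the samples within a sequence exchangeable. Each of the following can be arranged separately:*

(i) *The class has VC dimension $d$.*

(ii) *The class satisfies (C1), and the learner may output any classifier, inside or outside the class.*

(iii) *For $d=1$, the class consists of the thresholds $g_\theta$, $\theta\in[0,1]\cap\mathbb Q$, where $g_\theta(x)=+1$ if and only if $x\ge\theta$.*

For exchangeable losses with variance $v\le1/4$ and common covariance $v'$, we have $N\operatorname{Var}(\mu_1f)=v+(N-1)v'$. The sequences in Theorem 5 are therefore stationary and satisfy (3) with $\kappa=2N/n$.

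### 3.4. The ERM Principle and Two-Sided Bounds

The usual analysis bounds the two-sided uniform deviation of the empirical risk and then applies ERM. The next two results show that neither step can give Theorem 1.

**Proposition 6.** *For all $M\ge d$, $N$, $n$, and $\Psi$, there are a class and a law satisfying (C1) and (C2) for which ERM always has excess risk at least $d/(4M)$.*

*Proof.* Let each sequence repeat one point drawn uniformly from $\{1,\dots,q\}$. Let $\mathcal F$ consist of the constant $1-d/(2M)$ and the functions $1-\mathbf 1_D$ with $|D|\le d$. Then (C1) holds. The left side of (2) is at most $\Psi(\sqrt n)\,d/q$, so (C2) holds for large $q$.

Some set $D$ covers the first $d$ sequences and has empirical risk at most $1-d/M$. Thus ERM rejects the constant, and its excess risk is at least $d/(2M)-d/q$. Take $q\ge4M$. ∎

**Theorem 7.** *Let $\mathcal F$ be the 0–1 loss class of the thresholds in Theorem 5(iii). Let $\Psi(x)=x^2$, let $M\ge3$ be odd, and let $n\le N$ be sufficiently large in terms of $M$. Over all estimators $\tilde P$ of the risks, the smallest bound on $\sup_f|\tilde Pf-Pf|$ that holds with probability at least $9/10$ under every law satisfying (C2) is of order*

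$$n^{-\frac{M-1}{2M}},\tag{11}$$

*with constants depending only on $M$.*

By Theorems 4 and 5(iii), the same class is learned at the strictly faster rate $n^{-(M-1)/(2M-1)}$.

## 4. Conclusion

We have determined, up to absolute constants, what a moment bound for each fixed loss implies for learning from independent sequences of TDS. Equation (4) expresses the trade-off among the number of sequences, their effective length, the tails, and the dimension. With few sequences, the optimal rate is attained by minimizing an upper order statistic of their empirical risks.

Apart from thresholds, the lower bounds are worst-case statements over classes. They concern (C2), so stronger assumptions such as mixing or bounded martingale differences may allow faster rates. The class in Theorem 5(ii) can have VC dimension larger than $d$. The exact rate for unrestricted learners at VC dimension exactly $d$ is left open, as is the analogue of Theorem 7 for general $d$.

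## Appendices

### A. Proof of Lemma 2

If $m<d$ or $p>1/4$, the right side of (8) is at least $1$. So assume $m\ge d$ and $p\le1/4$.

Replace each $f$ by the indicator of its subgraph, and each measure by its product with Lebesgue measure on $(0,1)$. This preserves all the risks, so we may assume that $\mathcal F$ is $\{0,1\}$-valued. Passing to complements preserves the number of traces, which gives the statement for upward deviations. The VC dimension $v$ of $\mathcal F$ is less than $5d$, because $2^{5d}>(10e)^d$.

*Step 1: representatives.* We use the following theorem of Haussler, Littlestone, and Warmuth [17]. For every $t$, there is a rule that takes $t$ points $T$ and the labels $f|_T$ and returns a $\{0,1\}$-valued function $\hat h$. If the points are i.i.d. with law $P$, then $\mathbb E\,P|\hat h-f|\le v/(t+1)$ for every $f\in\mathcal F$.

Take $t:=\lceil40d/(\xi p)\rceil$ and draw $T$ independently of the sequences. Enumerate $\mathcal F$. Let $g_f$ be its first member with $P|g_f-\hat h|\le\xi p/4$, or its first member overall if there is none. Then $g_f$ depends only on $T$ and $f|_T$. For each fixed $f$, Markov's inequality gives $P|\hat h-f|\le\xi p/4$ with probability at least $1/2$. In that case

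$$P|f-g_f|\le\xi p/2.\tag{12}$$

*Step 2: counting.* Put $L:=\lceil m/p\rceil$ and $s:=\lceil1/\xi\rceil$. Extend $\mu_1,\dots,\mu_m$ by independent ghost copies to $\mu_1,\dots,\mu_L$. For each $j\le L$, draw a sample $T_j$ of $s$ conditionally independent points from $\mu_j$. Define

$$J(f):=\big\{j\le L:\ \mu_jg_f<Pg_f-\xi,\ \text{ or } f\ne g_f \text{ at some point of } T_j\big\},$$

and let $\mathcal J:=\{J(f):f\in\mathcal F\}$.

Given the measures and the points, $J(f)$ is determined by the values of $f$ on $T,T_1,\dots,T_L$. These are at most $t+Ls\le45m/(\xi p)$ points. By (C1) and the inequality $(em/d)^d\le e^m$,

$$|\mathcal J|\le\Big(\frac{90em}{d\,\xi p}\Big)^d\le(90e)^m(\xi p)^{-d}.$$

The pairs $(\mu_j,T_j)$ are i.i.d. and independent of $T$. Hence all $m$-element subsets of $\{1,\dots,L\}$ are equally likely to belong to $\mathcal J$. Since $\binom Lm\ge(L/m)^m\ge p^{-m}$,

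$$\Pr\big\{\{1,\dots,m\}\in\mathcal J\big\}\le(90e)^m\,\xi^{-d}\,p^{\,m-d}.\tag{13}$$

*Step 3: detection.* Condition on $\mu_1,\dots,\mu_m$ for which the event in (8) occurs, and let $f$ be the first function witnessing it. With probability at least $1/2$, the sample $T$ satisfies (12). Condition also on such a $T$. Now $g:=g_f$ is fixed, and the events $\{j\in J(f)\}$, $j\le L$, are independent.

Let $j\le m$. If $\mu_jg<Pg-\xi$, then $j\in J(f)$. Otherwise

$$\mu_j|f-g|\ge\mu_jg-\mu_jf>Pg-Pf+2\xi\ge\xi,$$

so $j\in J(f)$ with probability at least $1-(1-\xi)^s\ge1/2$.

Let $j>m$. Each point of $T_j$ has law $P$. By the hypothesis and (12), $j\in J(f)$ with probability at most $p+s\xi p/2\le2p$.

Now use $L-m\le m/p$ and the inequality $1-x\ge4^{-x}$ on $[0,1/2]$. Given the event in (8), the probability that $J(f)=\{1,\dots,m\}$ is at least

$$\tfrac12\cdot2^{-m}(1-2p)^{L-m}\ge\tfrac12\cdot2^{-m}\,16^{-m}\ge64^{-m}.$$

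Comparing with (13) and using $64\cdot90e<2^{14}$ proves (8). ∎

### B. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Both claims are trivial if $\xi>1$, so assume $\xi\le1$. By (2) and Markov's inequality, for every $f$,

$$\Pr\{|\mu_1f-Pf|>\xi\}\le1/\Psi(\lambda x_*)\le p.$$

By (4), (9), and $M\ge d$,

$$\xi^{-d}p^{\,M-d}=\lambda^{-(2M-d)}\le\lambda^{-M}.\tag{14}$$

If (10) fails, then some $f$ has $\mu_jf<Pf-3\xi$ for at least $M-r$ indices $j$. By Lemma 2 and a union bound over the index sets, this has probability at most

$$2^MA^M\,\xi^{-d}p^{\,M-d}\,p^{-r}\le(80A/\lambda)^M=20^{-M}.$$

Fix $f^*$ with $Pf^*\le\inf_fPf+\xi/2$. If $Q_rf^*>Pf^*+\xi$, then at least $r+1$ of the values $\mu_jf^*$ exceed $Pf^*+\xi$. This has probability at most $2^Mp^{r+1}\le20^{-M}$. Outside the two events,

$$P\hat f\le Q_r\hat f+3\xi\le Q_rf^*+\tfrac72\xi\le Pf^*+\tfrac92\xi\le\inf_fPf+5\xi.$$

Finally, $2\cdot20^{-M}\le10^{-M}$. ∎

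For the rule without tuning, repeat this proof with $r=0$ and $\lambda=20A\sqrt{M/\delta}$. The two failure probabilities are at most $(A/\lambda)^M\le20^{-M}\le\delta/2$ and $Mp\le\delta/2$.

*Proof of Theorem 4.* We have $d\le H\le K\le2H$ and $10^{-K}\le\delta$. In case (i), $\rho=1$. In case (ii), $\rho\ge x_*/\sqrt{2n}$, and Theorem 3 applies. In the remaining cases, $\rho\ge\sqrt{H/(Mn)}$.

In case (iii), the concatenated sequences are i.i.d., and their averages have variance at most $1/(nb)$. Also $M/(4H)\le b\le n$. By (7), the solution of (4) for these $K$ sequences is at most $(nb)^{d/(2K)}\le n^{d/K}\le e$. With probability at least $1-10^{-K}$, Theorem 3 bounds the excess risk by

$$\frac{5\lambda e}{\sqrt{nb}}\le10\lambda e\sqrt{\frac H{Mn}}.$$

In case (iv), regard $\mu_1f$ as a function of the whole sequence. Under any law of the sequence, with mean measure $P'$, we have $\mathbb E(\mu_1f-\mu_1g)^2\le P'|f-g|$. Haussler [18] bounds the $L_1$ covering numbers of a class of sets of VC dimension $v$ by $e(v+1)(2e/\epsilon)^v$. Applied to the subgraphs, this shows that our functions of the sequence have $L_2$ covering numbers at most $(C/\epsilon)^{10d}$ under every law.

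We now use the expectation bound of [9] together with Talagrand's inequality [19]. They apply to a countable $[0,1]$-valued class with these covering numbers and with variances at most $\sigma^2\le1/3$. With probability at least $1-\delta$, all averages over $M$ i.i.d. observations are within

$$C\Big(\sigma\sqrt{V/M}+V/M\Big),\qquad V:=d\ln(1/\sigma)+\ln(1/\delta),$$

of their expectations. Take $\sigma^2=1/n$. Since $M\ge nH$, this is at most $C\sqrt{H/(Mn)}$, which gives the claim for ERM. ∎

### C. Proof of Theorem 5

Let $q$ be a prime and $s$ an integer with $4\le s\le q/2$ and $2s\le N$. Put $p:=s/q$, and let $0<\Delta\le1-p$. These parameters are chosen in Step 5. Set

$$\chi:=\frac{\Delta^2}{p(1-p)},\qquad \omega:=\frac1N\Big\lfloor\frac N{2s}\Big\rfloor\in\Big[\frac1{4s},\frac1{2s}\Big].$$

*Step 1: the classes.* The input space is $\mathbb F_q^d\times\mathbb F_q$ together with an extra point $o$. For $a\in\mathbb F_q^d$, let $\Gamma_a:=\{(u,b):b=\langle a,u\rangle\}$. For $y=\pm1$, let $g_{y,a}$ equal $y$ on $\Gamma_a$, $-y$ on the rest of $\mathbb F_q^d\times\mathbb F_q$, and $+1$ at $o$. Write $\mathcal G_y:=\{g_{y,a}:a\in\mathbb F_q^d\}$.

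The points $(e_1,0),\dots,(e_d,0)$ are shattered by $\mathcal G_y$. Among any $d+1$ points $(u_i,b_i)$, one $u_i$ is a linear combination of the others. If some $\Gamma_a$ contains all these points, then every $\Gamma_{a'}$ containing the other $d$ also contains that one. So $\mathcal G_y$ has VC dimension $d$. We use $\mathcal G_+$ for (i) and $\mathcal G_+\cup\mathcal G_-$ for (ii).

*Step 2: the laws.* A *list* is a pair $(u,B)$ with $u\in\mathbb F_q^d$, $B\subset\mathbb F_q$, and $|B|=s$. Let $\nu$ be the uniform law on lists, and let $I_a:=\mathbf 1\{\langle a,u\rangle\in B\}$. Then $\nu I_a=p$, and for $a\ne a'$,

$$\nu(I_aI_{a'})=\frac1q\cdot\frac sq+\frac{q-1}q\cdot\frac{s(s-1)}{q(q-1)}=p^2.$$

Let $\nu_a$ have density $L_a:=1+\Delta(I_a-p)/(p(1-p))$ with respect to $\nu$. For $a'\ne a$,

$$\nu_aI_a=p+\Delta,\qquad\nu_aI_{a'}=p,\qquad\nu L_a^2=1+\chi,\qquad\nu(L_aL_{a'})=1.\tag{15}$$

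In *model* $(y,a)$, a sequence is generated from two independent lists $(u^+,B^+)$ and $(u^-,B^-)$. The list with sign $y$ has law $\nu_a$, and the other has law $\nu$. Each of the $2s$ labeled examples $((u^\pm,b),\pm1)$, $b\in B^\pm$, is repeated $\lfloor N/(2s)\rfloor$ times. The remaining positions hold $(o,+1)$, and the order is uniformly random.

The empirical risk of $g_{y',a'}$ on this sequence is

$$\omega s-y'\omega\,(I^+_{a'}-I^-_{a'}).\tag{16}$$

Our parameters will satisfy

$$\big(\Delta=1-p\ \text{ or }\ p\ge1/4\big)\qquad\text{and}\qquad p\,\Psi(\sqrt n/s)\le2.\tag{17}$$

By the first part of (17), each indicator in (16) has variance at most $p$. The absolute deviation $D$ of (16) from its mean therefore satisfies $D\le2\omega\le1/s$ and $\mathbb ED^2\le2p\omega^2$. Hence

$$\mathbb E\,\Psi(\sqrt nD)\le\Psi(\sqrt n/s)\,s^2\,\mathbb ED^2\le1,$$

and (C2) holds.

*Step 3: a good classifier reveals the model.* Under $\nu_a$, the vector $u$ is uniform. Given $u$, the value $\langle a,u\rangle$ belongs to $B$ with probability $p+\Delta$, and every other value does so with probability $p-\Delta/(q-1)$.

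For any classifier $g$, let $\alpha$ and $\beta$ be its averages over $\Gamma_a$ and over the rest of $\mathbb F_q^d\times\mathbb F_q$. Its risk in model $(y,a)$ is at least $\omega s-\omega\Delta\,y(\alpha-\beta)/2$, with equality if $g(o)=+1$. The minimum, $\omega s-\omega\Delta$, is attained by $g_{y,a}$.

Suppose that $g$ has excess risk less than $\omega\Delta/4$. Then $y(\alpha-\beta)>3/2$, so $y\beta<-1/2$. Since $q\ge3$, the average of $g$ over $\mathbb F_q^d\times\mathbb F_q$ has sign $-y$. Thus, in (ii), such a classifier determines $y$.

In (i) we use only the models $(+,a)$. By (15) and (16), every $g_{+,a'}$ with $a'\ne a$ has excess risk $\omega\Delta$. So a member of $\mathcal G_+$ with excess risk less than $\omega\Delta/4$ determines $a$.

*Step 4: the data do not reveal the model.* We may give the learner all $2M$ lists. Suppose that

$$(1+\chi)^M\le q^d/4.\tag{18}$$

Let $\Pr_0$ be the law under which all the lists are independent and uniform. For any estimator $\hat a$, two applications of the Cauchy–Schwarz inequality give

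$$\frac1{q^d}\sum_a\Pr\nolimits_{+,a}\{\hat a=a\}\le\frac1{q^d}\sum_a\sqrt{(1+\chi)^M\Pr\nolimits_0\{\hat a=a\}}\le\sqrt{\frac{(1+\chi)^M}{q^d}}\le\frac12.\tag{19}$$

Next, fix $y$ and mix the models $(y,a)$ uniformly over $a$. By (15), the $\chi^2$-divergence of this mixture from $\Pr_0$ is $q^{-d}((1+\chi)^M-1)\le1/4$. Each of the two mixtures is thus within total variation distance $1/4$ of $\Pr_0$, and they are within $1/2$ of each other. Every estimator of $y$ therefore errs with probability at least $1/4$ in some model.

Under (18), in both (i) and (ii), the excess risk is thus at least $\omega\Delta/4$ with probability at least $1/4>\delta$ in some model.

*Step 5: the parameters.* In both cases below, $2s\le10\sqrt n\le N$, and the prime $q$ exists by Bertrand's postulate.

Suppose first that $\Psi(x_*)\ge4$. Take

$$s:=\lceil4\sqrt n/x_*\rceil,\qquad s\Psi(x_*)/2\le q\le s\Psi(x_*),\qquad\Delta:=1-p.$$

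Then $p\le2/\Psi(x_*)\le1/2$, and (17) holds. Since $1+\chi=1/p$, equation (4) gives

$$(1+\chi)^M=q^ds^{-d}p^{-(M-d)}\le q^ds^{-d}\,\Psi(x_*)^{(M-d)_+}=q^d\Big(\frac{\sqrt n}{x_*s}\Big)^d\le\frac{q^d}4.$$

So (18) holds. Moreover, $\omega\Delta\ge1/(8s)\ge x_*/(40\sqrt n)\ge\rho/40$.

Suppose now that $\Psi(x_*)<4$, so that $x_*<2$. Put $h:=\max\{d\ln n,\ln(1/\delta)\}\ge H/2$, and take

$$s:=\lceil4\sqrt n\rceil,\qquad2s\le q\le4s,\qquad\Delta:=\tfrac1{10}\min\{1,\sqrt{h/M}\}.$$

Then $1/4\le p\le1/2$ and (17) holds. Also $\chi\le h/(18M)$ and $\omega\Delta\ge\Delta/(20\sqrt n)\ge\rho/600$.

If $h=d\ln n$, then $(1+\chi)^M\le n^{d/18}\le q^d/4$, and Step 4 applies.

If $h=\ln(1/\delta)$, use just two models: $(+,a)$ and $(+,a')$ for (i), or $(+,a)$ and $(-,a)$ for (ii). Their densities $L,L'$ for one pair of lists satisfy $L'\ge3/4$ and $\int(L-L')^2\,d(\nu\otimes\nu)\le4\chi$. The Kullback–Leibler divergence is at most the $\chi^2$-divergence, so for $M$ sequences it is at most $\frac{16}3M\chi\le\frac13\ln(1/\delta)$. By the Bretagnolle–Huber inequality [20], any test errs under one of the two models with probability at least $\frac14e^{-\mathrm{KL}}\ge\frac14\delta^{1/3}>\delta$.

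In every case $\omega\Delta/4\ge\rho/2500$, which proves (i) and (ii).

*Step 6: thresholds.* Let $d=1$ and keep the same parameters. A list is now an $s$-element subset $B$ of $\{1,\dots,q\}$. Put $I_a:=\mathbf 1\{a\in B\}$, and define $\nu$ and $\nu_a$ as before. To each $b\in\{1,\dots,q\}$ attach the pair of examples

$$\Big(\frac{2b-1}{2q},-1\Big),\qquad\Big(\frac bq,+1\Big).\tag{20}$$

The threshold $g_\theta$ makes no error on this pair if $\theta\in\Theta_b:=(\frac{2b-1}{2q},\frac bq]$, and exactly one error otherwise.

In model $a$, draw one list $B$ from $\nu_a$. Repeat each pair with $b\in B$ exactly $\lfloor N/(2s)\rfloor$ times, fill the remaining positions with $(1,+1)$, and permute at random. The empirical risk is $\omega(s-I_b)$ if $\theta\in\Theta_b$, and $\omega s$ if $\theta$ lies in none of these intervals.

For $b\ne a$ we have $\nu_aI_b\le p$. Hence (C2) follows as in Step 2, and the excess risk is at least $\omega\Delta$ unless $\theta\in\Theta_a$. Inequality (19) uses only $\nu L_a^2=1+\chi$, and the two-model argument uses in addition only $L_a\ge3/4$. Both therefore apply unchanged, which proves (iii). ∎

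### D. Proof of Theorem 7

Write $M=2k+1$, so that the rate in (11) is $n^{-k/M}$.

*Upper bound.* Let $\tilde Pf$ be the median of $\mu_1f,\dots,\mu_Mf$. If $|\tilde Pf-Pf|>3\xi$, then $k+1$ of these values deviate by more than $3\xi$ in the same direction. Take $\xi=C_Mn^{-k/M}$ and apply Lemma 2 with $d=1$ and $p=1/(n\xi^2)$. The probability that such an $f$ exists is at most $2^{M+1}A^{k+1}n^{-k}\xi^{-M}$. This is at most $1/10$ for a suitable $C_M$.

*Lower bound.* Put

$$p:=n^{-1/M},\qquad q:=\lceil3p^{-k-1}\rceil,\qquad s:=\lceil8qp\rceil,\qquad\omega:=\frac1N\Big\lfloor\frac N{2s}\Big\rfloor.$$

For large $n$, we have $p\le1/8$, $2s\le N$, and $p^k/132\le\omega\le p^k/48$.

For $\sigma\in\{0,1\}^q$, generate a sequence as follows. Obtain bits $I_1,\dots,I_q$ by flipping each $\sigma_a$ independently with probability $p$. Let $B:=\{a:I_a=1\}$ if this set has at most $s$ elements, and $B:=\emptyset$ otherwise. Take the pairs (20) for $b\in B$, together with $s-|B|$ copies of the pair $(1,+1),(1,-1)$. Repeat each pair $\lfloor N/(2s)\rfloor$ times, and fill the remaining positions with $(1,+1)$. The empirical risk of $g_\theta$ is $\omega(s-\mathbf 1\{a\in B\})$ if $\theta\in\Theta_a$, and $\omega s$ for all other $\theta$.

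Call $\sigma$ *admissible* if it has at most $2qp$ ones. In that case $\sum_aI_a$ has mean at most $3qp$ and variance at most $qp$. By Chebyshev's inequality, it exceeds $s$ with probability at most $1/(25qp)\le p$. Thus $\mathbf 1\{a\in B\}\ne\sigma_a$ with probability at most $2p$.

It follows that every empirical risk has variance at most $2p\omega^2\le1/n$, so (C2) holds. It also follows that the expected risk for $\theta\in\Theta_a$ is within $2p\omega\le\omega/4$ of $\omega(s-\sigma_a)$. An estimate with uniform error less than $\omega/4$ therefore determines an admissible $\sigma$.

Now draw the $\sigma_a$ independently with $\Pr\{\sigma_a=1\}=p$, and reveal the bits $I_a$ of all $M$ sequences. Call $a$ *tied* if exactly $k+1$ of its $M$ bits equal $1$. Then

$$\Pr\{a\text{ tied},\ \sigma_a=1\}=\binom Mk\,p^{k+1}(1-p)^{k+1}=\Pr\{a\text{ tied},\ \sigma_a=0\}.$$

So, given all the bits, $\sigma_a$ is a fair coin whenever $a$ is tied. For large $n$, each index is tied with probability at least $p^{k+1}$, independently of the others. A tied index thus exists with probability at least $1-e^{-3}$, and every estimator of $\sigma$ errs with probability at least $(1-e^{-3})/2>0.47$.

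By Chebyshev's inequality, $\sigma$ is inadmissible with probability at most $1/(qp)\le1/8$. Hence, for some admissible $\sigma$, the uniform error is at least $\omega/4\ge n^{-k/M}/528$ with probability greater than $1/10$. ∎
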